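# Learning Closed Sets from Recursive Texts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Stephan, Wu and Yamamoto asked for which r.e. matroids the r.e. closed sets are behaviourally correctly learnable from recursive texts. This paper answers the question for all matroids none of whose r.e. closed sets is high. Such a matroid is learnable iff its r.e. closed sets are the union of an effective ascending chain of closure systems in which every r.e. closed set is finitely generated. More generally, a class of r.e. sets without high members is learnable from recursive texts iff it has a partial learner, working on arbitrary texts, almost all of whose conjectures are subsets of the target. This equivalence holds for all classes of r.e. sets computable from a given r.e. degree exactly when that degree is not high. Furthermore, the high r.e. degrees are exactly the degrees of the coinfinite r.e. sets whose r.e. supersets are learnable from recursive texts.

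## 1 Introduction

Behaviourally correct learning of substructures is governed by finite generation. This was shown for ideals by Stephan and Ventsov [20] and for vector spaces and matroids by Harizanov and Stephan [11]; see [3] for general closure systems. In order to go beyond the Noetherian case, Gao, Stephan, Wu and Yamamoto [8] weakened the criterion in two separate ways: by admitting only recursive texts and by demanding only partial convergence. They proved that almost Noetherian matroids are learnable from recursive texts and asked which r.e. matroids have this property.

Restricting the texts to recursive ones does not help explanatory or vacillatory learners [2, 5]. Restricting them to limit-recursive ones does not help behaviourally correct learners of uniformly r.e. classes [1]. In contrast, Case and Jain [6] showed that every uniformly recursive family is behaviourally correctly learnable from recursive texts. Their condition and that of [8] are both sufficient conditions. The present work looks for a necessary and sufficient one and obtains the following results.

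(a) For classes without high members, in particular for all classes of recursive sets, the two relaxations lead to the same place. Behaviourally correct learning from recursive texts is equivalent to partial learning from arbitrary texts with only finitely many conjectures not contained in the target. There is also a characterisation which mentions neither learners nor texts (Theorem 9).

(b) An r.e. matroid without high r.e. closed sets is learnable from recursive texts iff it is σ-Noetherian in the sense of Definition 2 (Corollary 12). The lattice of r.e. closed sets alone does not determine learnability (Theorem 13).

(c) Highness is the exact limit of (a), and the assumption in (b) cannot be dropped (Corollary 17). Coinfinite r.e. sets whose r.e. supersets are learnable from recursive texts exist in precisely the high r.e. degrees (Corollary 16).

For matroids having high r.e. closed sets, Theorem 11 gives a necessary condition and a sufficient condition, but no characterisation.

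The requirement that almost all conjectures be subsets of the target also appears in the work of Kleinberg and Mullainathan [12] on generation in the limit. Kleinberg and Wei [13, Theorem 2.1] showed that, when computability is disregarded, one can in addition be correct infinitely often on every countable class of infinite languages. Theorem 9 determines when a recursive learner using r.e. indices can achieve this. Other restrictions of partial learning are characterised in [9]. Soare's book [19] provides the background in recursion theory.

**Definition 1 (Metakides and Nerode [16]).** An *r.e. closure operator* is an enumeration operator $\Phi$ with $S\subseteq\Phi(S)=\Phi(\Phi(S))$ for all $S\subseteq\mathbb N$. Like every enumeration operator, it is monotone and $\Phi(S)$ is the union of the $\Phi(D)$ with $D\subseteq S$ finite. The pair $(\mathbb N,\Phi)$ is an *r.e. matroid* if, in addition, $a\in\Phi(S\cup\{b\})-\Phi(S)$ implies $b\in\Phi(S\cup\{a\})$. The class of all r.e. sets $L$ with $\Phi(L)=L$ is denoted by $C_\Phi$.

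**Definition 2.** An r.e. closure operator $\Psi$ is *effectively Noetherian* iff every member of $C_\Psi$ has the form $\Psi(D)$ with $D$ finite. A *Noetherian chain* for $\Phi$ is a uniformly given sequence $\Psi_0,\Psi_1,\ldots$ of effectively Noetherian r.e. closure operators with
$$\Psi_0(S)\supseteq\Psi_1(S)\supseteq\ldots\supseteq\Phi(S)$$
for all $S$. Thus $C_{\Psi_0}\subseteq C_{\Psi_1}\subseteq\ldots\subseteq C_\Phi$. The operator $\Phi$ is *σ-Noetherian* iff it has a Noetherian chain with $C_\Phi=\bigcup_n C_{\Psi_n}$. The $\Psi_n$ need not define matroids.

**Remark 3.** If $\Psi$ is effectively Noetherian and $S$ is r.e., then $S\subseteq\Psi(D)$ for some finite $D\subseteq S$. Indeed, $\Psi(S)$ has finitely many generators, and each lies in the closure of a finite subset of $S$.

Let $\Gamma_0,\Gamma_1,\ldots$ be uniformly given enumeration operators with $\Gamma_{n+1}(S)\subseteq\Gamma_n(S)$ for all $S$. They *induce* r.e. closure operators $\Psi_n$, where $\Psi_n(S)$ is the least $X\supseteq S$ with $\Phi(X)\cup\Gamma_n(X)\subseteq X$. These satisfy the inclusions of Definition 2. They form a Noetherian chain provided that for all $n$ and $L\in C_\Phi$ there is a finite $D\subseteq L$ with $L\subseteq\Psi_n(D)$.

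**Example 4.** A matroid is almost Noetherian [8] iff there are r.e. sets $E_0,\ldots,E_r$ such that each r.e. closed set equals some $\Phi(D\cup E_j)$ with $D$ finite. Let $E_{j,n}$ be the part of $E_j$ enumerated in $n$ steps, and let $\Gamma_n(S)$ be the union of those $E_j$ with $E_{j,n}\subseteq S$. The induced operators satisfy $\Phi(D\cup E_j)\subseteq\Psi_n(D\cup E_{j,n})$. Every $L\in C_\Phi$ is closed under $\Gamma_n$ for large $n$. So almost Noetherian matroids are σ-Noetherian.

The matroid of [8, Example 6] comes from an r.e. equivalence relation with finite classes, and each of its r.e. closed sets is finite or cofinite. It is σ-Noetherian as well: let $\Gamma_n(S)$ be $\{n,n+1,\ldots\}$ if $S$ meets this set, and $\emptyset$ otherwise.

## 2 Learnability

The model goes back to Gold [10]. A text for $L$ is an infinite sequence $T$ over $\mathbb N\cup\{\#\}$ whose range, ignoring the pause symbol $\#$, is $L$. Its prefix of length $t$ is $T[t]$, and $L^*$ denotes the set of strings over $L\cup\{\#\}$. Strings are identified with natural numbers by a recursive bijection which sends the empty string to $0$. So $\sigma\le n$ refers to the code of $\sigma$.

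A learner is a recursive function $M$ from strings to indices of r.e. sets. A class $C$ is *learnable from recursive texts* iff some $M$ satisfies $W_{M(T[t])}=L$ for almost all $t$, whenever $T$ is a recursive text for some $L\in C$. This phrase therefore always refers to behaviourally correct learning. A *partial learner* [17] for $C$ outputs, on every text for every $L\in C$, exactly one index infinitely often, and this is an index for $L$.

**Definition 5.** A learner $M$ is *sound* on a text $T$ for $L$ iff $W_{M(T[t])}\subseteq L$ for almost all $t$. A class is *soundly partially learnable* iff it has a partial learner which is sound on all texts for its members. A string $\sigma\in L^*$ is *safe* for $M$ and $L$ iff $W_{M(\sigma\tau)}\subseteq L$ for all $\tau\in L^*$.

**Remark 6.** Let $K$ be the halting problem. An r.e. set $B$ is high iff $K'\le_T B'$ and low iff $B'\le_T K$. By Martin's theorem [15], $B$ is high iff it computes a function dominating all recursive functions. So if $B$ is not high and $g\le_T B$, then some increasing recursive $f$ satisfies $f(n)>g(n)$ for infinitely many $n$.

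If $B$ is r.e., a total $B$-recursive function is *approximated at stage $s$* by running its algorithm for $s$ steps with the oracle $B_s$. Using $B$, one can find for each input a stage from which on the approximation is correct.

Safe strings are a one-sided version of the locking sequences of Blum and Blum [2]. The next result shows that recursive texts already force their existence unless the target is high. The use of $g\circ g$ follows the proof of [8, Theorem 21].

**Theorem 7.** *Let $L$ be r.e. and not high. If $M$ is sound on every recursive text for $L$, then there is a safe string for $M$ and $L$.*

**Proof.** Assume that there is none. With the oracle $L$ one can then find, for every $\sigma\in L^*$, a string $\tau_\sigma\in L^*$ with $W_{M(\sigma\tau_\sigma)}\not\subseteq L$. For $\sigma\notin L^*$ let $\tau_\sigma$ be empty.

Let $\tau_{\sigma,s}$ be the approximation to $\tau_\sigma$ at stage $s$ if it is defined and belongs to $L_s^*$, and the empty string otherwise. There is an $L$-recursive function $\mu$ with $\tau_{\sigma,s}=\tau_\sigma$ for all $s\ge\mu(\sigma)$. Fix a recursive text $a_0a_1\ldots$ for $L$ and put
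$$\mathrm{ext}_s(\sigma)=\sigma\,\tau_{\sigma,s}\,a_0a_1\ldots a_{|\sigma|}.$$
Let $g(n)$ be the maximum of all $\mu(\sigma)$ and $\mathrm{ext}_s(\sigma)$ with $\sigma\le n$ and $s\le\mu(\sigma)$. The function $g$ is nondecreasing and $L$-recursive. It bounds $\mathrm{ext}_s(\sigma)$ for all $\sigma\le n$ and all $s$, since the approximations do not change after stage $\mu(\sigma)$.

Choose an increasing recursive $f$ with $f(n)>g(g(n))$ for infinitely many $n$. Let $\sigma_0$ be empty and let $\sigma_{k+1}=\mathrm{ext}_{f(\sigma_k)}(\sigma_k)$. The limit $T$ of these strings is a recursive text for $L$.

Consider $n>0$ with $f(n)>g(g(n))$ and the least $k$ with $\sigma_k\ge n$. As $\sigma_{k-1}<n$, one has $\sigma_k\le g(n)$. Hence
$$\mu(\sigma_k)\le g(g(n))<f(n)\le f(\sigma_k).$$
So $\sigma_k\tau_{\sigma_k}$ is a prefix of $T$, and the conjecture of $M$ on it is not a subset of $L$. There are infinitely many such $n$ and therefore infinitely many such $k$. This contradicts the soundness of $M$ on $T$. ∎

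## 3 Recursive Texts and Partial Learning

In what follows, finite sets are given by canonical indices.

**Definition 8.** Let the sets $V_n(D)$, for $n\in\mathbb N$ and finite $D$, be uniformly r.e. This family *captures* $L$ iff the following two conditions hold.

- (C1) There are $n$ and a finite $F\subseteq L$ such that $V_m(D)\subseteq L$ whenever $m\ge n$ and $F\subseteq D\subseteq L$.
- (C2) For every $n$ there is a finite $E\subseteq L$ such that $L\subseteq V_n(D)$ whenever $E\subseteq D\subseteq L$.

**Theorem 9.** *For a class $C$ of r.e. sets consider the following statements.*

1. *$C$ is soundly partially learnable.*
2. *Some learner is, on every text for every $L\in C$, sound and infinitely often correct.*
3. *Some uniformly r.e. family captures every member of $C$.*
4. *$C$ is learnable from recursive texts.*

*The first three statements are equivalent and imply the fourth. If no member of $C$ is high, then all four are equivalent.*

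**Proof.** Statement 1 clearly implies Statement 2.

*From learners to families.* Let $M$ witness Statement 2, or let it witness Statement 4 and let no member of $C$ be high. In both cases every $L\in C$ has two properties:

- (i) there is a safe string for $M$ and $L$;
- (ii) for every $\sigma\in L^*$ there is $\tau\in L^*$ with $W_{M(\sigma\tau)}=L$.

Property (ii) holds since $\sigma$ extends to a recursive text for $L$. In the second case, (i) is Theorem 7. In the first case, suppose (i) fails. By alternately appending the next element of $L$ and a string from $L^*$ which leads to a conjecture not contained in $L$, one obtains a text on which $M$ is not sound.

Now define
$$V_n(D)=\bigcap_{\sigma\in D^*,\ \sigma\le n}\ \ \bigcup_{\tau\in D^*}W_{M(\sigma\tau)}.$$
Similar expressions are used in normal forms for behaviourally correct learners [4, 14]. The intersection is finite, so the family is uniformly r.e. A safe string $\sigma$ for $L$ gives (C1) with $n=\sigma$ and $F=\mathrm{range}(\sigma)$. For (C2), choose by (ii) one $\tau$ for each $\sigma\in L^*$ with $\sigma\le n$, and let $E$ be the union of the ranges of these $\tau$. So Statement 3 holds.

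*From families to learners.* Assume Statement 3 and let $T$ be any text for some $L\in C$. Put $D_t=\mathrm{range}(T[t])$ and $X_{n,t}=V_n(D_t)$ for $n\le t$. Conditions (C2) and (C1) give:

- (I) for every $n$, $L\subseteq X_{n,t}$ for almost all $t$;
- (II) for almost all $n$, $X_{n,t}\subseteq L$ for all $t\ge n$.

Call $n$ *good* if $X_{n,t}\subseteq L$ for all $t\ge n$, and *bad* otherwise. Only finitely many $n$ are bad. Let $U_{n,m}$ be the set of all $x<m$ which are enumerated within $m$ steps into some $X_{n,t}$ with $n\le t\le m$. This finite set can be computed from $n$ and $T[m]$, and it grows with $m$. If $n$ is good, then $U_{n,m}\subseteq L$ for all $m$. If $n$ is bad, then this inclusion holds for only finitely many $m$.

For Statement 4, put
$$g(m)=\max(\{m\}\cup\{\varphi_e(m+1):e\le m\text{ and }\varphi_e(m+1)\text{ is defined}\}).$$
The relation $s\le g(m)$ is r.e. As in [6] and [8, Theorem 7], a search through the recursive functions is thus delegated to the conjecture. On input $T[s]$, the learner conjectures the union of those $X_{n,s}$ with $n\le s$ for which there is an $m$ with
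$$m\le s\le g(m)\quad\text{and}\quad U_{n,m}\subseteq D_s.$$
A bad $n$ has only finitely many possible $m$, and so it is used for only finitely many $s$. Hence almost all conjectures are subsets of $L$.

Fix a good $n$ and let $d(m)$ be the least $s\ge m$ with $U_{n,m}\subseteq D_s$. If $T$ is recursive, then so is $d$, and hence $d(m+1)\le g(m)$ for almost all $m$. For large $s$, let $m$ be the largest number with $d(m)\le s$. This $m$ tends to infinity with $s$, so eventually
$$m\le d(m)\le s<d(m+1)\le g(m).$$
Thus $n$ is used for almost all $s$. By (I), almost all conjectures equal $L$.

For Statement 1, the text is again arbitrary. While reading it, one can list without repetition the pairs $(n,t)$ with $n\le t$ and $U_{n,t}\subseteq L$. Let $e_i$ be an index of $X_{n,t}$ for the $i$-th pair listed. The list contains all pairs with good $n$ and only finitely many others. So $W_{e_i}\subseteq L$ for almost all $i$, and $W_{e_i}=L$ for some $i$.

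It remains to apply the usual padding technique of partial learning [17]. The learner lists without repetition the pairs $(i,m)$ with $W_{e_i,m}\subseteq L$ and $D_m\subseteq W_{e_i}$. When $(i,m)$ appears, it outputs a padded version of $e_i$ which codes $(i,c)$. Here $c$ is the number of pairs listed so far whose first component is below $i$. While waiting, it outputs pairwise distinct indices of $\emptyset$.

A number $i$ occurs as a first component infinitely often iff $W_{e_i}=L$. For the least such $i$ the counter $c$ converges, and for all larger $i$ it tends to infinity. So exactly one index is output infinitely often, and it is correct. Each of the finitely many $i$ with $W_{e_i}\not\subseteq L$ occurs only finitely often. Hence the learner is sound. ∎

**Remark 10.** The learner built for Statement 4 also succeeds on the text with $T(x)=x$ for $x\in L$ and $T(x)=\#$ otherwise, since then $d(m)=m$. This text need not be recursive. So a class without high members which is learnable from recursive texts is behaviourally correctly learnable from informant.

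Furthermore, if $M$ is sound and infinitely often correct on $T$, then the sets $X_{n,t}=\bigcup_{n\le u\le t}W_{M(T[u])}$ satisfy (I) and (II). Hence, for every class of r.e. sets, Statement 4 is equivalent to Statement 2 restricted to recursive texts.

## 4 Learnability Properties of Matroids

For the class $C_\Phi$, the family of Definition 8 can be replaced by a chain of closure operators. The reason is that a learner for $C_\Phi$ must also learn every finitely generated extension of its target. The exchange axiom is not needed, so the next two results also apply, for example, to the r.e. ideals of a recursive ring.

**Theorem 11.** *Let $\Phi$ be an r.e. closure operator.*

1. *$\Phi$ is σ-Noetherian iff $C_\Phi$ is soundly partially learnable. In this case $C_\Phi$ is learnable from recursive texts.*
2. *If $C_\Phi$ is learnable from recursive texts, then $\Phi$ has a Noetherian chain such that $\bigcup_nC_{\Psi_n}$ contains every member of $C_\Phi$ which is not high.*

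**Proof.** Let $\Psi_0,\Psi_1,\ldots$ witness that $\Phi$ is σ-Noetherian and put $V_n(D)=\Psi_n(D)$. Every $L\in C_\Phi$ is closed under almost all $\Psi_n$, which gives (C1) with $F=\emptyset$. Remark 3 gives (C2). By Theorem 9, $C_\Phi$ is soundly partially learnable and learnable from recursive texts.

For the remaining assertions, let $M$ be a sound partial learner for $C_\Phi$ or a learner for $C_\Phi$ from recursive texts. In either case, property (ii) from the proof of Theorem 9 holds for all members of $C_\Phi$. Define
$$\Gamma_n(S)=\bigcap_{\sigma\le n}\ \bigcup\{W_{M(\sigma\tau)}:\tau\in\Phi(S\cup\mathrm{range}(\sigma))^*\}.$$
Here the intersection is taken over all strings $\sigma\le n$, whether or not they belong to $S^*$. The $\Gamma_n$ are uniformly given enumeration operators and they decrease with $n$. Let $\Psi_n$ be the closure operators which they induce.

Fix $n$ and $L\in C_\Phi$. For each $\sigma\le n$, the set $L_\sigma=\Phi(L\cup\mathrm{range}(\sigma))$ belongs to $C_\Phi$ and $\sigma\in L_\sigma^*$. By (ii) there is $\tau_\sigma\in L_\sigma^*$ with
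$$W_{M(\sigma\tau_\sigma)}=L_\sigma\supseteq L.$$
Choose a finite $D\subseteq L$ such that $\mathrm{range}(\tau_\sigma)\subseteq\Phi(D\cup\mathrm{range}(\sigma))$ for all $\sigma\le n$. Then $L\subseteq\Gamma_n(D)\subseteq\Psi_n(D)$. By Remark 3, the $\Psi_n$ form a Noetherian chain.

Suppose that $\sigma$ is safe for $M$ and $L$ and that $n\ge\sigma$. Then $\Phi(L\cup\mathrm{range}(\sigma))=L$, so $\Gamma_n(L)\subseteq L$ and $L\in C_{\Psi_n}$. A sound partial learner has a safe string for every $L\in C_\Phi$. By Theorem 7, a learner from recursive texts has one for every $L\in C_\Phi$ which is not high. This proves both assertions. ∎

**Corollary 12.** *Let $(\mathbb N,\Phi)$ be an r.e. matroid none of whose r.e. closed sets is high. Then $C_\Phi$ is learnable from recursive texts iff $\Phi$ is σ-Noetherian.*

Both alternatives occur under this assumption. The next result also shows that, unlike in the case of arbitrary texts, no property of the lattice $(C_\Phi,\subseteq)$ can characterise learnability.

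**Theorem 13.** *There are two r.e. matroids, all of whose r.e. closed sets are low, such that their lattices of r.e. closed sets are isomorphic and exactly one of them is learnable from recursive texts.*

**Proof.** The first is the matroid of [8, Example 6] discussed in Example 4. Its lattice is that of the finite and cofinite subsets of a countably infinite set. The second is built by a finite injury construction with the usual lowness requirements.

At stage $s$ there are a finite set $A_s$ and a partition of $\mathbb N-A_s$ into finite blocks, almost all of them singletons. The current blocks are listed as $P_0,P_1,\ldots$ in the order of their minima. Initially $A_0=\emptyset$ and all blocks are singletons. Let $\Theta_0,\Theta_1,\ldots$ list all enumeration operators. At stage $s$, a number $k\le s$ may have the following tasks.

1. For some $i\le k$, the set $W_{i,s}$ misses $P_k$ but meets a block $P_j$ with $j>k$. The task is to merge $P_j$ into $P_k$.
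2. Within $s$ steps one finds a finite $D$ disjoint from $P_0\cup\ldots\cup P_k$ and an $x\in\Theta_k(D)$ which lies in a block $P_j$ with $j>k$ and $P_j\cap D=\emptyset$. The task is to merge $P_j$ into $P_k$ and to enumerate all blocks meeting $D$ into $A$.
3. The computation $\varphi_k^{A_s}(k)$ halts within $s$ steps. The task is to merge into $P_k$ all blocks $P_j$ with $j>k$ which contain a queried number.

Once performed, a task of the second or third kind is unavailable to $k$ until a smaller number acts. At each stage, the least $k$ with an available task, if there is one, performs one such task.

An action of $k$ leaves $P_0,\ldots,P_{k-1}$ unchanged and can only enlarge $P_k$. After the smaller numbers have stopped acting, $k$ acts at most $k+3$ times. So every $P_k$ reaches a final finite value. As $\min P_k\ge k$ at all stages, the final blocks partition the complement of $A=\bigcup_sA_s$. From now on $P_k$ denotes the final block.

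Let $\Phi(S)$ be the union of $A$ and the blocks meeting $S$. This is a matroid. It is r.e. because $x\in\Phi(S)$ iff $x\in A$ or $x$ shares a block with a member of $S$ at some stage. If $W_i$ meets infinitely many blocks, then by the first task it meets every $P_k$ with $k\ge i$. Hence $C_\Phi$ consists of the unions of $A$ with finitely or cofinitely many blocks, and the lattice is as required.

Suppose that $\varphi_k^{A_s}(k)$ halts within $s$ steps for infinitely many $s$. Then $k$ performs the third task after all smaller numbers have stopped. The numbers answered negatively then lie in $P_0\cup\ldots\cup P_k$ and never enter $A$, so the computation is permanent. It follows that $A'$ is limit-recursive. Thus $A$, and with it every member of $C_\Phi$, is low.

Finally, let $\Psi=\Theta_k$ be any effectively Noetherian r.e. closure operator and let $Z=\mathbb N-(P_0\cup\ldots\cup P_k)$. By Remark 3, $Z\subseteq\Psi(D)$ for a finite $D\subseteq Z$. Some block $P_j$ with $j>k$ is disjoint from $D$. So $k$ performs the second task, with some $D'$ and $x$, after all smaller numbers have stopped. Then $D'\subseteq A$ and $x\in P_k$, whence $x\in\Psi(A)-A$.

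Thus the low set $A\in C_\Phi$ is not closed under any member of any Noetherian chain. By Theorem 11, $C_\Phi$ is not learnable from recursive texts. ∎

## 5 Closed Sets of High Degree

For an r.e. set $A$, the operator $\Phi_A(S)=A\cup S$ defines an r.e. matroid whose r.e. closed sets are the r.e. supersets of $A$. A high set $A$ can absorb the errors of a learner, and this permits a different method of learning. The learner below uses the element under consideration as a time bound. This idea comes from Harrington's learner for the recursive functions with finitely many errors [7].

**Theorem 14.** *For every high r.e. set $B$ there is a function $h\equiv_T B$ such that $A=\mathbb N-\{\langle k,h(k)\rangle:k\in\mathbb N\}$ is r.e. and the class of all r.e. supersets of $A$ is learnable from recursive texts.*

**Proof.** Let $q\le_T B$ dominate all recursive functions. Take an algorithm which, with oracle $B$ and input $k$, queries $B(k)$ and halts after at least $q(k)$ steps. Let $h(k)$ be the least $s$ such that this algorithm halts within $s$ steps with oracle $B_s$ and all negative answers received are correct for $B$. Then $h\ge q$ and $h\equiv_T B$.

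The equation $h(k)=s$ says that the run at stage $s$ halts in time, that its negative answers are correct, and that the same halting run did not occur at an earlier stage. This is a co-r.e. condition, so $A$ is r.e.

Let $\psi_0,\psi_1,\ldots$ list the partial recursive functions into $\mathbb N\cup\{\#\}$. On input $\sigma$, the learner conjectures the set consisting of $A$, of $\mathrm{range}(\sigma)$ and of all $\langle k,y\rangle$ accepted by the following procedure.

> Let $m=\min\{k,|\sigma|\}$. Find the least $d\le k$ such that $\psi_d(0),\ldots,\psi_d(m-1)$ each converge within $y$ steps and agree with $\sigma$. Accept if $d$ exists, $\psi_d$ extends $\sigma$ and $\langle k,y\rangle\in\mathrm{range}(\psi_d)$.

Let $T$ be a recursive text for $L\supseteq A$, and let $e$ be least with $\psi_e=T$. Every $\psi_d\ne T$ extends only finitely many prefixes of $T$, and $h$ dominates all recursive functions. So there is $k_0\ge e$ such that

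- no $\psi_d$ with $d<e$ extends $T[k_0]$;
- for all $k\ge k_0$, the values $\psi_e(0),\ldots,\psi_e(k-1)$ each converge within $h(k)$ steps.

Let $\sigma$ be a prefix of $T$ of length at least $k_0$. Take it so long that every $\psi_d$ with $d<k_0$ extending $\sigma$ equals $T$, and that $\sigma$ contains every $\langle k,h(k)\rangle\in L$ with $k<k_0$.

Both $L$ and the conjecture on $\sigma$ contain $A$. So only the elements $x=\langle k,h(k)\rangle$ need to be checked. For $k\ge k_0$ the procedure selects $d=e$, and it accepts $x$ iff $x\in L$. For $k<k_0$ it accepts $x$ only if $x\in L$, and in that case $x$ already occurs in $\sigma$. Hence the conjecture is $L$. ∎

The map $W\mapsto A\cup\{\langle k,y\rangle:k\in W,\ y\in\mathbb N\}$ embeds the lattice of all r.e. sets into this learnable class. The next result provides the lower bounds.

**Theorem 15.** *Let $A\le_T B$ be r.e. sets, and let $c$ be a recursive function such that $c^{-1}(j)-A$ is infinite for every $j$. If $A$ is not high or $B\not\le_T A$, then the class of all $B$-recursive r.e. supersets of $A$ is not soundly partially learnable.*

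**Proof.** Assume otherwise. By Theorem 9, some family $V_n(D)$ captures every member of the class. Identify the pairs $p=(n,F)$, where $F$ is finite, with natural numbers. Put $R_{p,i}=c^{-1}(\langle p,i\rangle)$; these sets partition $\mathbb N$.

For $p=(n,F)$, the set $A\cup F\cup R_{p,i}$ is in the class and $R_{p,i}-A$ is infinite. By (C2) there are a finite set $D_{p,i}$ and a number $x_{p,i}$ with
$$F\subseteq D_{p,i}\subseteq A\cup F\cup R_{p,i},\qquad x_{p,i}\in(V_n(D_{p,i})\cap R_{p,i})-(A\cup D_{p,i}).$$
They can be found with the oracle $A$. Let $D_{p,i,s}$ be the approximation to $D_{p,i}$ at stage $s$, taken to be empty if undefined. There is an $A$-recursive function $\mu$ with $D_{p,i,s}=D_{p,i}$ for all $p\le i$ and $s\ge\mu(i)$.

There is a partial recursive function $t$ with $B$-recursive domain such that $t(i)\ge\mu(i)$ for infinitely many $i$ in its domain. If $A$ is not high, Remark 6 gives a total one. If $B\not\le_T A$, let $t(i)$ be the stage at which $i$ enters $B$. Were $t(i)<\mu(i)$ for almost all $i\in B$, then $A$ would compute $B$.

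Now let
$$L=A\cup\bigcup\{D_{p,i,t(i)}\cap R_{p,i}:p\in\mathbb N,\ t(i)\text{ is defined}\}.$$
This set is r.e. It is $B$-recursive because each number lies in exactly one $R_{p,i}$, and $B$ decides both $A$ and the domain of $t$. So $L$ is in the class. Let $p=(n,F)$ witness (C1) for $L$ and choose $i\ge p$ with $t(i)\ge\mu(i)$. Then $F\subseteq D_{p,i}\subseteq L$, while $x_{p,i}\in V_n(D_{p,i})-L$. This contradicts (C1). ∎

**Corollary 16.** *An r.e. degree is high iff it contains a coinfinite r.e. set $A$ such that the class of all r.e. supersets of $A$ is learnable from recursive texts.*

**Proof.** One direction is Theorem 14. For the other, let $A$ be r.e., coinfinite and not high. A function $c$ as in Theorem 15 is obtained by a standard splitting argument.

Let $g(n)$ be the least stage at which the enumeration of $A$ is correct up to the first nonelement $x\ge n$. Take an increasing recursive $f$ which exceeds $g$ infinitely often. Then there are infinitely many $x\notin A$ such that $A_{f(x)}$ agrees with $A$ below $x$. Call these $x$ *true*.

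Define $c(x)=j$, where $\langle j,r\rangle$ is the least pair such that at most $r$ numbers $y<x$ outside $A_{f(x)}$ have $c(y)=j$. Suppose that some $c^{-1}(j)-A$ is finite, and let $\langle j,r\rangle$ be the least pair with $|c^{-1}(j)-A|\le r$. All sufficiently large true $x$ select this pair. Then $c^{-1}(j)-A$ is infinite, a contradiction.

By Theorem 15 with $B=A$, the $A$-recursive r.e. supersets of $A$ are not soundly partially learnable. None of them is high. By Theorem 9, already this subclass is not learnable from recursive texts. ∎

**Corollary 17.** *An r.e. set $B$ is high iff some class of $B$-recursive r.e. sets is learnable from recursive texts but not soundly partially learnable. Furthermore, there is an r.e. matroid which is not σ-Noetherian although its r.e. closed sets are learnable from recursive texts.*

**Proof.** If $B$ is not high, then Theorem 9 excludes such a class. So let $B$ be high.

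Robinson's jump interpolation theorem [18] states the following: if $E<_T B$ are r.e., $S$ is r.e. in $B$ and $E'\le_T S$, then there is an r.e. set $H$ with $E<_T H<_T B$ and $H'\equiv_T S$. Taking $E=\emptyset$ and $S=B'$ gives a high r.e. set $H<_T B$.

Let $A\equiv_T H$ be the set from Theorem 14. Its r.e. supersets are learnable from recursive texts. The function $c(\langle\langle j,r\rangle,y\rangle)=j$ satisfies the assumption of Theorem 15, and $B\not\le_T A$. So the $B$-recursive r.e. supersets of $A$ form the required class. It follows that the larger class $C_{\Phi_A}$ is not soundly partially learnable either. By Theorem 11, $\Phi_A$ is not σ-Noetherian. ∎

The assumption of Theorem 9 is therefore optimal in terms of r.e. degrees. For matroids it remains open whether Corollary 12 holds under the weaker assumption that no r.e. closed set is Turing complete.

## References

1. Achilles A. Beros. Learning theory in the arithmetic hierarchy. *The Journal of Symbolic Logic*, 79:908–927, 2014.
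2. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
3. Matthew de Brecht, Masanori Kobayashi, Hiroo Tokunaga and Akihiro Yamamoto. Inferability of closed set systems from positive data. *New Frontiers in Artificial Intelligence*, Springer LNCS, 4384:265–275, 2007.
4. Lorenzo Carlucci, John Case, Sanjay Jain and Frank Stephan. Results on memory-limited U-shaped learning. *Information and Computation*, 205:1551–1573, 2007.
5. John Case. The power of vacillation in language learning. *SIAM Journal on Computing*, 28:1941–1969, 1999.
6. John Case and Sanjay Jain. Synthesizing learners tolerating computable noisy data. *Journal of Computer and System Sciences*, 62:413–441, 2001.
7. John Case and Carl H. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
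8. Ziyuan Gao, Frank Stephan, Guohua Wu and Akihiro Yamamoto. Learning families of closed sets in matroids. *Computation, Physics and Beyond*, Springer LNCS, 7160:120–139, 2012.
9. Ziyuan Gao, Frank Stephan and Sandra Zilles. Partial learning of recursively enumerable languages. *Algorithmic Learning Theory*, Springer LNCS, 8139:113–127, 2013.
10. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
11. Valentina S. Harizanov and Frank Stephan. On the learnability of vector spaces. *Journal of Computer and System Sciences*, 73:109–122, 2007.
12. Jon Kleinberg and Sendhil Mullainathan. Language generation in the limit. *Advances in Neural Information Processing Systems*, 37, 2024.
13. Jon Kleinberg and Fan Wei. Density measures for language generation. arXiv:2504.14370, 2025.
14. Timo Kötzing, Martin Schirneck and Karen Seidel. Normal forms in semantic language identification. *Algorithmic Learning Theory*, PMLR, 76:493–516, 2017.
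15. Donald A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 12:295–310, 1966.
16. George Metakides and Anil Nerode. Recursion theory on fields and abstract dependence. *Journal of Algebra*, 65:36–59, 1980.
17. Daniel N. Osherson, Michael Stob and Scott Weinstein. *Systems That Learn*. MIT Press, 1986.
18. Robert W. Robinson. Jump restricted interpolation in the recursively enumerable degrees. *Annals of Mathematics*, 93:586–596, 1971.
19. Robert I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
20. Frank Stephan and Yuri Ventsov. Learning algebraic structures from text. *Theoretical Computer Science*, 268:221–273, 2001.
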